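\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\Pr{\mathbf{P}}
\def\E{\mathbf{E}}
\def\Reals{\mathbb{R}}
\def\eps{\varepsilon}
\def\wh#1{\widehat{#1}}
\def\opt{\mathsf{opt}}
\def\rem{\mathsf{rem}}
\def\TV{\mathsf{TV}}
\def\aff{\mathsf{b}}
\def\argmin{\operatornamewithlimits{arg\,min}}

\title{Learning generative coding schemes in quadratic Wasserstein distance:\\ the optimal approximation factors are 2, 3 and 5}
\author{Claude}
\date{Autonomous unpublished manuscript}

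\begin{document}
\maketitle

\begin{abstract}
A coding scheme becomes a generative model once its latent space carries a prior. We determine how well such models can be learned in quadratic Wasserstein distance when the data distribution is arbitrary and the sample size may not grow with the dimension. Given $N$ models on a set of diameter $D$ and $n$ samples, one can find, with probability $1-\delta$, a distribution whose squared distance to the truth is at most $C_\star$ times that of the best model, plus $3D^2\sqrt{\log(2N/\delta)/n}$. Here $C_\star=2$ if the output is unrestricted, $C_\star=3$ if it must be a mixture of the models, and $C_\star=5$ if it must be one of them. None of these constants can be lowered, and each marks a jump in the rate of convergence. For Lipschitz generators with $k\ge5$ latent dimensions, the best remainder is $n^{-2/k+o(1)}$ for every factor strictly between $1$ and $C_\star$, and is of order $1/n$ for every factor above $C_\star$. We also find the optimal unrestricted factor for every Wasserstein order, and we apply the results to generators given by deep neural nets.
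\end{abstract}

\section{Introduction}\label{sec:intro}

A \textit{coding scheme} describes a high-dimensional vector by a point $h$ of a low-dimensional latent space, from which a map $f$ reconstructs it \cite{MP10}. If $h$ is drawn from a prior $\pi$, the same map produces synthetic data with law $f_\sharp\pi$. Modern generative models take this form, and their quality is often measured by a Wasserstein distance to the data distribution $P$ \cite{ACB17,TBGS18}. Since $P$ will not belong to any given class of models, the natural goal is to compete with the best member of the class. One would like the required sample size to depend on the complexity of the class alone.

Lee and Raginsky \cite{LR18} connected compression with generation. They proved that the expected reconstruction error of $f$ equals $\inf_\pi W_2^2(P,f_\sharp\pi)$, and that this quantity can be minimized over deep nets at the rate $n^{-1/2}$, up to logarithms. Their theory thus learns the \textit{range} of a good generator. It does not produce a sampler, because the minimizing prior depends on the unknown $P$. If the prior is fixed in advance, the objective is no longer an expectation under $P$, and minimizing its empirical version can require exponentially many samples.

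In this paper we solve the resulting statistical problem. We ask for which $C$ there is a learner whose output $\wh Q$ satisfies
\begin{align}\label{eq:goal}
W_2^2(P,\wh Q)\le C\cdot\inf_{f\in\cF}W_2^2(P,f_\sharp\pi)+(\text{a dimension-free remainder})
\end{align}
for all $P$. The answer depends on what the learner may return:
\begin{center}
\begin{tabular}{l|ccc}
output & any distribution & a mixture of the models & one of the models\\ \hline
least possible $C$ & $2$ & $3$ & $5$
\end{tabular}
\end{center}
These factors are attained with no assumption on the models other than bounded support. For any smaller factor, the curse of dimensionality is unavoidable even for Lipschitz generators.

Section~\ref{sec:framework} sets up the problem, reviews earlier work, and explains where the three numbers come from. Section~\ref{sec:learn} contains the main theorems. Section~\ref{sec:nets} derives generative counterparts of the neural net bounds of \cite{LR18}. The proofs are collected in Appendix~\ref{sec:proof}.

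\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\cP(\cZ)$ for the set of Borel probability measures on $\cZ$. The quantity $W_p^p(P,Q)$ is the minimum of $\E\|X-Y\|^p$ over couplings of $X\sim P$ and $Y\sim Q$; it is jointly convex in $(P,Q)$. Basic facts on optimal transport can be found in \cite{Vil03}. Total variation distance is denoted by $\TV$, and $\chi^2(\nu\|Q)$ is the variance of $d\nu/dQ$ under $Q$. Logarithms are natural.

\section{The framework of generative coding schemes}\label{sec:framework}

Let $\cZ\subset\Reals^d$ be compact, with diameter $D>0$. A \textit{generative coding scheme} consists of a prior $\pi$ on a latent space $\cH\subseteq\Reals^k$ and a measurable map $f:\cH\to\cZ$. Its \textit{model} $f_\sharp\pi$ is the law of $f(H)$ for $H\sim\pi$. Every element of $\cP(\cZ)$ arises in this way. Until Section~\ref{sec:nets} we therefore consider a finite list of known models $Q_1,\dots,Q_N\in\cP(\cZ)$.

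A learner receives independent samples $Z_1,\dots,Z_n$ from an unknown $P\in\cP(\cZ)$, with empirical distribution $P_n$, and returns a distribution $\wh Q$. Its benchmark is
\[
\opt:=\min_{1\le j\le N}W_2^2(P,Q_j).
\]
We distinguish three \textit{types} of learner and attach a constant $C_\star$ to each.
\begin{itemize}
\item A \textit{free} learner may return any law on $\Reals^d$ with finite second moment. We set $C_\star=2$.
\item A \textit{mixture} learner returns a probability vector $w$, and $\wh Q=\sum_jw_jQ_j$. This amounts to adding one discrete latent variable. We set $C_\star=3$.
\item A \textit{proper} learner returns an index $j$, and $\wh Q=Q_j$. We set $C_\star=5$.
\end{itemize}
The learners we construct are deterministic. Our lower bounds also apply to randomized learners.

\subsection{Relationship to other distribution learning frameworks}

\paragraph{Empirical Wasserstein minimization}
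The obvious rule minimizes $W_2(P_n,Q_j)$ over $j$. Its failure in high dimension is well known \cite{AGLMZ17,FFGT17,ZJT19}. For example, let $P=Q_1$ be uniform on $\{\pm k^{-1/2}\}^k$, and let $Q_2=\delta_0$. The subgaussian maximal inequality gives $W_2^2(P_n,Q_1)\ge2-2\sqrt{2\log(n)/k}$, while $W_2^2(P_n,Q_2)=1$. So for $n<e^{k/8}$ the rule has error $1$, although $\opt=0$. The rates of such plug-in methods are governed by the latent dimension rather than the ambient one \cite{SBD20,HSM22}, but they deteriorate like $n^{-O(1/k)}$.

\paragraph{Restricted discriminators}
The closest earlier work is that of Zhu, Jiao and Tse \cite{ZJT19}. They pose the problem of minimizing both the factor and the remainder in inequalities such as \eqref{eq:goal}, and they exhibit a trade-off between the two. For distances induced by a pseudonorm, such as $W_1$, they obtain the factor $3$ for arbitrary generators. The distance $W_2$ is not of this kind, and for it they treat Gaussian models, as do Feizi et al.~\cite{FFGT17}. Bai, Ma and Risteski \cite{BMR19} design discriminators for particular generator families, in $W_1$ and with $\opt=0$.

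\paragraph{Hypothesis selection in total variation}
In total variation, the optimal factor is $3$ for proper learners \cite{Yat85,BKM19,AACS25}, $3-2/N$ for mixtures \cite{AACS25}, and $2$ for free learners \cite{CDSS14,BKM19}. The factor $2$ was achieved with nearly optimal sample size in \cite{BBEKM21}, and with optimal sample size recently \cite{KST26,AACSSZ26}. These upper bounds rest on the triangle inequality, which would suggest the factors $9$, $9$ and $4$ for the \textit{squared} distance $W_2^2$ and large $N$. All three guesses turn out to be too large. Moreover, in contrast with total variation, mixtures keep a constant advantage over proper learners as $N\to\infty$.

\subsection{Where the constants come from}

The following picture is informal and is not used in the proofs. Suppose that a data point is a model point $Y\sim Q_j$ plus a displacement $U$, with $\E\|U\|^2=r^2$. A limited sample reveals only an averaged version $B$ of $P$. A point of $B$ can be written as $Y+U'$, where $U'$ is an independent copy of $U$ given $Y$.

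A learner that returns $B$ pays $\E\|U-U'\|^2\le2r^2$. The same computation shows that posterior sampling doubles the minimum mean squared error \cite{BM18}. A learner that returns another model, displaced from $B$ by $-V'$, pays $\E\|U-U'+V'\|^2$. The worst case is $V'=-U'$, which costs $(1+4)r^2$. However, the displacements of many models cannot be negatively correlated on average, so a mixture pays only $(1+1+1)r^2$. The proof turns this picture into a convex game whose strategies are couplings.

\section{Learning generative coding schemes}\label{sec:learn}

\subsection{The optimal approximation factors}

\begin{theorem}\label{thm:main}
Fix a type of learner, with its constant $C_\star\in\{2,3,5\}$.
\begin{enumerate}
\item[(a)] For any $Q_1,\dots,Q_N\in\cP(\cZ)$, $n\ge1$ and $\delta\in(0,1)$, there is a learner of this type such that, for every $P\in\cP(\cZ)$, with probability at least $1-\delta$,
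\begin{align}\label{eq:main}
W_2^2(P,\wh Q)\le C_\star\,\opt+3D^2\sqrt{\frac{\log(2N/\delta)}{n}}.
\end{align}
\item[(b)] For every $C<C_\star$ there are $N_0$ and $c>0$ with the following property. For every $n$, there are $N_0$ models on the unit ball of some $\Reals^d$ such that every learner of this type satisfies, for some $P$ on that ball,
\[
\Pr\big(W_2^2(P,\wh Q)\ge C\,\opt+c\big)\ge0.4 .
\]
For free and proper learners one can take $N_0=2$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\cZ$ is the standard basis of $\Reals^d$, then $W_2^2=2\,\TV$ on $\cP(\cZ)$. Rounding an output to the nearest basis vector at most doubles its $W_2$ error. The usual lower bound in total variation (see \cite[Appendix B]{AACS25}) thus shows that the order $\sqrt{\log(N)/n}$ in \eqref{eq:main} is also optimal. Our free learner returns an element of $\cP(\cZ)$, so on this set it recovers the factor $2$ and the sample size of \cite{KST26,AACSSZ26}, though not their running time.
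\end{remark}

The free and mixture learners process the samples one at a time. They keep weights on the models, solve a convex program at each step, and average the resulting distributions. For proper learning there is also a direct rule, which stays close to the empirical risk minimization of \cite{LR18}.

\begin{proposition}\label{prop:explicit}
Let $\cH$ be finite, let $\pi$ have full support, and let $\cF$ consist of $N$ maps $\cH\to\cZ$. For $f,g\in\cF$ there are functions $a_{f,g}:\cH\to\Reals$ with $\E_\pi a_{f,g}=0$, obtained from a convex quadratic program that does not involve the data, such that for
\[
\wh f\in\argmin_{f\in\cF}\ \max_{g\in\cF}\ \frac1n\sum_{t=1}^n\min_{h\in\cH}\big\{\|Z_t-f(h)\|^2+a_{f,g}(h)\big\}
\]
the output $\wh Q=\wh f_\sharp\pi$ satisfies \eqref{eq:main} with $C_\star=5$, with probability at least $1-\delta$.
\end{proposition}

With zero penalties, this criterion is the empirical reconstruction error, which ignores the prior. With the maximum taken over all centered penalties, it is $W_2^2(P_n,f_\sharp\pi)$ by Kantorovich duality, and it overfits. The proposition says that $N$ well-chosen penalties per decoder give the optimal factor.

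\subsection{A jump in the rate for Lipschitz generators}

Suppose that a model $Q$ satisfies the transport inequality
\begin{align}\label{eq:transport}
W_2^2(\nu,Q)\le\kappa\,\chi^2(\nu\|Q)\qquad\text{for all }\nu\ll Q.
\end{align}
The standard Gaussian satisfies it with $\kappa=2$, by Talagrand's inequality \cite{Tal96} and because relative entropy is at most $\chi^2$. If $\pi$ satisfies it and $f$ is $L$-Lipschitz, then $Q=f_\sharp\pi$ satisfies it with constant $L^2\kappa$. Indeed, $\nu$ is the image under $f$ of the measure $(\frac{d\nu}{dQ}\circ f)\,\pi$, whose divergence from $\pi$ is $\chi^2(\nu\|Q)$. The uniform law on $[0,1]^k$ is a $1$-Lipschitz image of the Gaussian. Hence \eqref{eq:transport} holds with $\kappa=2L^2$ for every $L$-Lipschitz generator with either of these two priors.

\begin{theorem}\label{thm:fast}
Suppose that $Q_1,\dots,Q_N\in\cP(\cZ)$ satisfy \eqref{eq:transport}. For each type and any $n\ge1$, $\eta\in(0,1]$ and $\delta\in(0,1)$, there is a learner of that type such that, for every $P\in\cP(\cZ)$, with probability at least $1-\delta$,
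\[
W_2^2(P,\wh Q)\le(C_\star+\eta)\,\opt+\frac{2000\,(\kappa+D^2)}{\eta}\cdot\frac{\log(2N/\delta)}{n}.
\]
\end{theorem}

One might hope that such regularity also lowers the factors, or at least allows a gradual exchange between the factor and the rate. Neither is the case. Fix a type and integers $k,N,d$. Let $\pi$ be uniform on $[0,1]^k$, and let $\cZ$ be the unit ball of $\Reals^d$. Define $\rem_n(C)$ as the infimum of all $\eps$ with the following property: for any $N$ generators $[0,1]^k\to\cZ$ that are $1$-Lipschitz, some learner of the given type achieves $W_2^2(P,\wh Q)\le C\,\opt+\eps$ with probability at least $2/3$, for every $P\in\cP(\cZ)$.

\begin{theorem}\label{thm:phase}
Fix a type, $k\ge5$, and $C>1$ with $C\ne C_\star$. There is $N_0=N_0(C)$, equal to $2$ for free and proper learners, such that for all fixed $N\ge N_0$ and $d\ge k+N_0$, as $n\to\infty$,
\[
\rem_n(C)=\begin{cases}n^{-2/k+o(1)},&1<C<C_\star,\\[2pt] \Theta(1/n),&C>C_\star.\end{cases}
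\]
In the first case, the rate is attained by minimizing $W_2(P_n,Q_j)$.
\end{theorem}

Thus no learner improves on the exponent of the naive rule until the factor reaches $C_\star$. At $C=C_\star$ itself, Theorem~\ref{thm:main} gives $\rem_n(C_\star)=O(n^{-1/2})$; we do not determine the exact rate for Lipschitz generators at that point.

\subsection{Other Wasserstein orders}

For free learners, the method gives the optimal factor for every order.

\begin{theorem}\label{thm:p}
Let $1\le p<\infty$. For free learners, both parts of Theorem~\ref{thm:main} hold with $W_2^2$ replaced by $W_p^p$ (also in $\opt$), with $D^2$ replaced by $D^p$, and with $C_\star=\max\{2,2^{p-1}\}$.
\end{theorem}

We leave open the mixture and proper factors for general $p$. All of our results concern sample size only. The convex programs involved can be exponentially large, and there are cryptographic obstacles to efficient learning even when $\opt=0$ \cite{CLLM22}.

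\section{Deep neural nets as generators}\label{sec:nets}

Let $\cZ$ be compact and convex, and let $\Pi_\cZ$ be the projection onto it. As in \cite{LR18}, let $\cF_\ell$ consist of the maps
\[
f(h)=\Pi_\cZ\big(\sigma_\ell(A_\ell\,\sigma_{\ell-1}(\cdots\sigma_1(A_1h)\cdots))\big),\qquad A_j\in\cA_j .
\]
Here each $\sigma_j$ is $L_j$-Lipschitz with $\sigma_j(0)=0$, and $\cA_j$ is a set of matrices of spectral norm at most $M_j$. Fix a prior $\pi$ with $R^2:=\E_\pi\|H\|^2\in(0,\infty)$, and put
\[
\Lambda:=\prod_{j=1}^\ell L_jM_j,\qquad \opt:=\inf_{f\in\cF_\ell}W_2^2(P,f_\sharp\pi).
\]
We call $\pi$ \textit{standard} if it is the standard Gaussian or the uniform law on $[0,1]^k$. Each bound below asserts, for each type, the existence of a learner that satisfies it for every $P\in\cP(\cZ)$ with probability at least $1-\delta$. The letter $c$ denotes an absolute constant, and $\eta\in(0,1]$ is arbitrary.

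\subsection{Bounds in terms of the number of weights}

Suppose that $\cA_j$ lies in a linear space of dimension $s_j$. For a fully connected layer, $s_j$ is the number of matrix entries. For a convolutional layer, it is the number of filter weights.

\begin{theorem}[deep net]\label{thm:deep}
Let $V:=\big(\sum_js_j\big)\log(1+2n\ell\Lambda R/D)+\log(2/\delta)$. For any prior, one can achieve
\[
W_2^2(P,\wh Q)\le C_\star\,\opt+3D^2\sqrt{\frac Vn}+\frac{10D^2}{n}.
\]
For a standard prior, one can achieve $W_2^2(P,\wh Q)\le(C_\star+\eta)\,\opt+c\,(D+\Lambda)^2V/(\eta n)$.
\end{theorem}

\subsection{Bounds in terms of weight norms}

\begin{theorem}[wide net]\label{thm:wide}
Suppose that the matrices in $\cA_j$ have entrywise $\ell_1$ norm at most $M_j$, and at most $w$ rows and columns. For a standard prior, one can achieve
\[
W_2^2(P,\wh Q)\le(C_\star+\eta)\,\opt+\frac c\eta\left((D+\Lambda)\Lambda R\sqrt{\frac{\ell^3\log(2w)}{n}}+(D+\Lambda)^2\,\frac{\ell\log(2w)+\log(2/\delta)}{n}\right).
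\]
\end{theorem}

Up to logarithms, the terms of order $n^{-1/2}$ in these two theorems depend on depth, width and the number of weights just as the reconstruction bounds of \cite[Section 4]{LR18} do. The main price of learning a sampler instead of a code is therefore the approximation factor.

\appendix
\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:fast}}\label{ssec:upper}

We use Sion's minimax theorem \cite{Sio58} in the following form. If $F(x,y)$ is continuous, convex in $x$ on a convex set, and concave in $y$ on a compact convex set, then $\inf_x\max_yF=\max_y\inf_xF$.

\paragraph{Step 1: reduction to a finite set}
Fix $\eps>0$. Choose a measurable map $T$ from $\cZ$ to a finite set $\cX\subseteq\cZ$ with $\|Tz-z\|\le\eps$. Replace the samples, $P$ and the models by their images under $T$. A mixture or proper learner will return the same weights or index for the original models. Moving two laws on $\cZ$ by at most $\eps$ each changes their squared distance by at most $4D\eps$. Hence the reduction changes the final bounds by $O(D\eps)$, with an absolute implied constant.

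Lifting densities through $T$, as explained after \eqref{eq:transport}, shows that under the hypothesis of Theorem~\ref{thm:fast} the new models satisfy
\begin{align}\label{eq:transport2}
W_2^2(\nu,Q_j)\le\kappa\,\chi^2(\nu\|Q_j)+4D\eps .
\end{align}
From now on all laws live on $\cX$.

\paragraph{Step 2: changing one marginal of a coupling}
For $A,B\in\cP(\cX)$, put
\[
\aff(A,B):=\sum_x\sqrt{A(x)B(x)},\qquad\Delta(A,B):=1-\aff(A,B)^2 .
\]
We use the standard bounds $\TV\le\sqrt\Delta$ and $\sum_x(\sqrt{A(x)}-\sqrt{B(x)})^2=2(1-\aff)\le2\Delta$.

Let $\Gamma_j$ be the polytope of joint laws of $(X,Y)$ on $\cX^2$ with $Y\sim Q_j$. For $\gamma\in\Gamma_j$, let $\gamma^X$ be the law of $X$, and define
\[
m_\gamma(y):=\E_\gamma[X|Y=y],\qquad r^2(\gamma):=\E_\gamma\|X-Y\|^2,\qquad v(\gamma):=\E_\gamma\|X-m_\gamma(Y)\|^2 .
\]
Then $r^2(\gamma)$ is linear in $\gamma$, and
\begin{align}\label{eq:pyth}
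\E\|m_\gamma(Y)-Y\|^2=r^2(\gamma)-v(\gamma).
\end{align}
Call a triple $(\eta,\lambda,\xi)$ \textit{valid} if, for all $j$, $\gamma\in\Gamma_j$ and $B\in\cP(\cX)$, there is a coupling $(X_0,Y)$ of $B$ and $Q_j$ with
\begin{align}\label{eq:valid}
\E\|X_0-Y\|^2\le r^2(\gamma)+\frac e2,\qquad\E\|X_0-m_\gamma(Y)\|^2\le v(\gamma)+\frac e2,
\end{align}
where $e:=\eta\,r^2(\gamma)+\lambda\,\Delta(\gamma^X,B)+\xi$.

\begin{lemma}\label{lem:valid}
The triple $(0,\lambda,D^4/\lambda)$ is valid for every $\lambda>0$. Under \eqref{eq:transport2}, the triple $\big(\eta,\,960(\kappa+D^2)/\eta,\,D\eps\big)$ is valid for every $\eta\in(0,1]$.
\end{lemma}

\begin{proof}
Write $A=\gamma^X$ and $r=r(\gamma)$. Glue $\gamma$ along $X$ to a coupling of $A$ and $B$ with $\Pr(X\ne X_0)=\TV(A,B)$. The convex hull of $\cZ$ has diameter $D$. So replacing $X$ by $X_0$ raises each expectation in \eqref{eq:valid} by at most $D^2\,\TV(A,B)\le\frac12(\lambda\Delta(A,B)+D^4/\lambda)$. This proves the first claim.

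For the second, let $\theta=\eta/48$ and $S=\sum_x(\sqrt A-\sqrt B)^2$. Put
\[
E=\{x:A(x)>0,\ |B(x)-A(x)|\le\theta A(x)\},\qquad u=(B/A-1)\mathbf 1_E .
\]
Pointwise, $(\sqrt A+\sqrt B)^2\le4A+2|A-B|$. The right side is at most $5A$ on $E$, and at most $5|A-B|/\theta$ off $E$. Therefore
\[
\sum_xAu^2\le5S,\qquad\sum_{x\notin E}|A-B|\le\frac{5S}\theta .
\]
Let $\bar u=u-\sum_xAu$ and $B'=(1+\bar u)A$. Then $|\bar u|\le2\theta$, and $B'$ is a probability measure. Since $\sum_xAu=\sum_{x\notin E}(A-B)$, we have $\TV(B,B')\le5S/\theta$.

Consider the probability measure $(1+\bar u(x)/(2\theta))\,\gamma(x,y)$, and call its marginals $\tilde A$ and $\tilde Q$. Its density with respect to $\gamma$ lies in $[0,2]$, so $W_2^2(\tilde A,\tilde Q)\le2r^2$. By data processing, $\chi^2(\tilde Q\|Q_j)\le5S/(4\theta^2)$. Let $\tilde\gamma$ be an optimal coupling of $\tilde A$ and $Q_j$. For $\zeta(y)=y$ and for $\zeta=m_\gamma$, the triangle inequality, \eqref{eq:pyth} and \eqref{eq:transport2} give
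\[
\E_{\tilde\gamma}\|X-\zeta(Y)\|^2\le\big((\sqrt2+1)r+W_2(\tilde Q,Q_j)\big)^2\le12r^2+\frac{5\kappa S}{2\theta^2}+8D\eps .
\]
The measure $(1-2\theta)\gamma+2\theta\tilde\gamma$ couples $B'$ with $Q_j$. Change its first marginal to $B$ as in the first paragraph. Relative to $\gamma$, each expectation in \eqref{eq:valid} has grown by at most
\[
24\theta r^2+\frac{5(\kappa+D^2)S}{\theta}+16\theta D\eps .
\]
Since $S\le2\Delta(A,B)$, this is at most $e/2$.
\end{proof}

\paragraph{Step 3: gluing}
Fix a valid triple. For $\gamma,\beta\in\Gamma_j$, let $(X,Y)\sim\gamma$ and $(X',Y)\sim\beta$, with $X$ and $X'$ independent given $Y$. Define
\[
G(\gamma,\beta):=\E\|X-X'\|^2=\sum_{y:\,Q_j(y)>0}\ \sum_{x,x'}\frac{\gamma(x,y)\beta(x',y)}{Q_j(y)}\|x-x'\|^2 .
\]
This function is bilinear, and
\begin{align}\label{eq:glue}
W_2^2(\gamma^X,\beta^X)\le G(\gamma,\beta)=v(\gamma)+\E\|X'-m_\gamma(Y)\|^2 .
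\end{align}
A \textit{free action} is a tuple $\beta=(\beta_1,\dots,\beta_N)$ of laws $\beta_j\in\Gamma_j$ that have a common first marginal, denoted by $Q_\beta$. It is a \textit{mixture action} if $Q_\beta$ is a mixture of the models. The actions of either type form a convex set.

\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item[(a)] Let $\gamma_j\in\Gamma_j$ for each $j$, let $\omega$ be a probability vector, and let $B=\sum_j\omega_j\gamma_j^X$. For each of the free and mixture types, there is an action $\beta$ with
\[
\sum_j\omega_jG(\gamma_j,\beta_j)\le\sum_j\omega_j\big[(C_\star+\eta)r^2(\gamma_j)+\lambda\Delta(\gamma_j^X,B)\big]+\xi .
\]
\item[(b)] For $\gamma\in\Gamma_j$ and $\gamma'\in\Gamma_i$, there is $\beta\in\Gamma_j$ with $\beta^X=Q_i$ and
\[
G(\gamma,\beta)\le3r^2(\gamma)+(2+\eta)r^2(\gamma')+\lambda\Delta(\gamma'^X,\gamma^X)+\xi .
\]
\end{enumerate}
\end{lemma}

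\begin{proof}
(a) For each $j$, take a coupling $(X_0,Y_j)$ satisfying \eqref{eq:valid} for $\gamma_j$ and $B$. Glue these couplings along $X_0$. Write $r_j,v_j,e_j$ for the corresponding quantities, and put
\[
U_j=X_0-m_{\gamma_j}(Y_j),\qquad V_j=X_0-Y_j .
\]
Then $\E\|U_j\|^2\le v_j+e_j/2$, $\E\|V_j\|^2\le r_j^2+e_j/2$, and $\E\|U_j-V_j\|^2=r_j^2-v_j$.

For the free type, let $\beta_j$ be the law of $(X_0,Y_j)$. By \eqref{eq:glue}, $G(\gamma_j,\beta_j)=v_j+\E\|U_j\|^2\le2r_j^2+e_j$.

For the mixture type, let $\beta_j=\sum_i\omega_i\,\mathrm{Law}(Y_i,Y_j)$, so that $Q_\beta=\sum_i\omega_iQ_i$. Put $\bar U=\sum_j\omega_jU_j$ and $\bar V=\sum_j\omega_jV_j$. By \eqref{eq:glue},
\begin{align*}
\sum_j\omega_jG(\gamma_j,\beta_j)&=\sum_j\omega_jv_j+\sum_{i,j}\omega_i\omega_j\E\|U_j-V_i\|^2\\
&=\sum_j\omega_j\big(v_j+\E\|U_j\|^2+\E\|V_j\|^2\big)-2\,\E\langle\bar U,\bar V\rangle .
\end{align*}
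Moreover, $-2\,\E\langle\bar U,\bar V\rangle\le\frac12\E\|\bar U-\bar V\|^2\le\frac12\sum_j\omega_j(r_j^2-v_j)$. The total is thus at most $\sum_j\omega_j(\frac32v_j+\frac32r_j^2+e_j)\le\sum_j\omega_j(3r_j^2+e_j)$.

(b) Let $(X_0,Y)\sim\gamma$. Glue it along $X_0$ to a coupling $(X_0,Y')$ satisfying \eqref{eq:valid} for $\gamma'$ and $B=\gamma^X$. Let $\beta$ be the law of $(Y',Y)$. Then
\[
G(\gamma,\beta)\le v(\gamma)+2\,\E\|X_0-m_\gamma(Y)\|^2+2\,\E\|X_0-Y'\|^2\le3v(\gamma)+2r^2(\gamma')+e ,
\]
where $e$ is the quantity associated with $\gamma'$ and $B$. Finally, $v(\gamma)\le r^2(\gamma)$.
\end{proof}

\paragraph{Step 4: the free and mixture learners}
We choose the action and the weight update jointly, by a minimax argument. This device is borrowed from exploration by optimization in online learning \cite{LG21,FRSS22}. Put $\xi'=\xi+D\eps$ and
\[
\psi_j(\gamma,\beta):=G(\gamma,\beta_j)-(C_\star+\eta)r^2(\gamma)-\xi' .
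\]

\begin{lemma}\label{lem:step}
For every strictly positive probability vector $w$, there are an action $\beta$ and strictly positive probability vectors $\nu(\cdot|x)$, $x\in\cX$, such that
\begin{align}\label{eq:step}
\psi_j(\gamma,\beta)+2\lambda\,\E_\gamma\sqrt{\frac{w_j}{\nu(j|X)}}\le2\lambda\qquad\text{for all $j$ and all }\gamma\in\Gamma_j .
\end{align}
\end{lemma}

\begin{proof}
Evaluate the left side at $\gamma_j\in\Gamma_j$ and average over $j$ with weights $\omega_j$. The result is convex in $(\beta,\nu)$. It is linear in the array $(\omega_j\gamma_j)_j$, which ranges over a polytope. By the minimax theorem, it suffices to show that for each such array the infimum over $(\beta,\nu)$ is at most $2\lambda-D\eps$.

Take $B$ and $\beta$ from Lemma~\ref{lem:geometry}(a). Let $\nu(j|x)=(1-s)\,\omega_j\gamma_j^X(x)/B(x)+s/N$ if $B(x)>0$, and let $\nu(\cdot|x)$ be uniform otherwise. As $s\downarrow0$, the average of the square-root terms tends to
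\[
\sum_j\sqrt{w_j\omega_j}\;\aff(\gamma_j^X,B)\le\Big(\sum_j\omega_j\,\aff(\gamma_j^X,B)^2\Big)^{1/2}\le1-\frac12\sum_j\omega_j\Delta(\gamma_j^X,B).
\]
The average of the $\psi_j$ is at most $\lambda\sum_j\omega_j\Delta(\gamma_j^X,B)-D\eps$. The terms involving $\Delta$ cancel.
\end{proof}

The learner starts from the uniform vector $w^1$. At step $t$, it takes $(\beta^t,\nu^t)$ from Lemma~\ref{lem:step} applied to $w^t$, and sets $w^{t+1}=\nu^t(\cdot|Z_t)$. It returns $\wh Q=\frac1n\sum_{t=1}^nQ_{\beta^t}$, which is of the required type.

Let $Q_j$ be a best model, let $\gamma\in\Gamma_j$ be an optimal coupling of $P$ and $Q_j$, and write $\psi^t=\psi_j(\gamma,\beta^t)$. This number is determined by $Z_1,\dots,Z_{t-1}$. Since $\gamma^X=P$, \eqref{eq:step} gives
\[
\E\Big[\sqrt{w_j^t/w_j^{t+1}}\ \Big|\ Z_1,\dots,Z_{t-1}\Big]\le1-\frac{\psi^t}{2\lambda}\le \exp\Big(-\frac{\psi^t}{2\lambda}\Big) .
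\]
Iterating, we get $\E\big[(w_j^{n+1})^{-1/2}\exp(\sum_t\psi^t/(2\lambda))\big]\le\sqrt N$. Since $w_j^{n+1}\le1$, Markov's inequality gives $\sum_t\psi^t\le2\lambda\log(\sqrt N/\delta)$ with probability at least $1-\delta$. On this event, convexity of $W_2^2(P,\cdot)$ and \eqref{eq:glue} yield
\begin{align}\label{eq:master}
W_2^2(P,\wh Q)\le(C_\star+\eta)\,\opt+\xi'+\frac{2\lambda\log(2N/\delta)}n .
\end{align}

\paragraph{Step 5: the proper learner}
Here we combine Le Cam's minimax approach to testing convex hypotheses \cite{LC86} with a selection rule in the style of Yatracos \cite{Yat85}. Fix $i,j$ and consider
\[
\Big[\lambda\log\E_{\gamma'}e^{\phi(X)/\lambda}-(2+\eta)r^2(\gamma')\Big]+\Big[\lambda\log\E_\gamma e^{-\phi(X)/\lambda}+G(\gamma,\beta)-3r^2(\gamma)\Big].
\]
This is concave in $(\gamma',\gamma)\in\Gamma_i\times\Gamma_j$. It is convex in $(\phi,\beta)$, where $\phi\in\Reals^\cX$ and $\beta\in\Gamma_j$ has first marginal $Q_i$.

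Given $(\gamma',\gamma)$, take $\phi=\frac\lambda2\log\frac{\gamma^X+s}{\gamma'^X+s}$ and let $s\downarrow0$. The sum of the two logarithmic terms tends to $\lambda\log\aff(\gamma'^X,\gamma^X)^2\le-\lambda\Delta(\gamma'^X,\gamma^X)$. By Lemma~\ref{lem:geometry}(b), the infimum over $(\phi,\beta)$ is therefore at most $\xi$.

By the minimax theorem, there is a single pair $(\phi_{ij},\beta)$ for which the maxima of the two brackets sum to at most $\xi'$. Add a constant to $\phi_{ij}$ to make the first maximum zero; this leaves the sum unchanged. Taking $\gamma'$ and $\gamma$ to be optimal couplings with $P$, and using \eqref{eq:glue}, we obtain for every $P$
\begin{align*}
\lambda\log\E_Pe^{\phi_{ij}/\lambda}&\le(2+\eta)W_2^2(P,Q_i),\\
\lambda\log\E_Pe^{-\phi_{ij}/\lambda}&\le3W_2^2(P,Q_j)-W_2^2(P,Q_i)+\xi' .
\end{align*}

The learner returns $\wh\imath\in\argmin_i\max_j\E_{P_n}\phi_{ij}$. Let $*$ denote the index of a best model, and let $\tau=\lambda\log(2N/\delta)/n$. By Chernoff's bound and a union bound over $2N$ events, with probability at least $1-\delta$ we have, for all $i$ and $j$,
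\begin{align}\label{eq:scores}
\E_{P_n}\phi_{*j}\le(2+\eta)\,\opt+\tau,\qquad\E_{P_n}\phi_{i*}\ge W_2^2(P,Q_i)-3\,\opt-\xi'-\tau .
\end{align}
Since $\E_{P_n}\phi_{\wh\imath*}\le\max_j\E_{P_n}\phi_{*j}$, this gives \eqref{eq:master} with $C_\star=5$.

\paragraph{Step 6: choice of parameters}
Use the first triple of Lemma~\ref{lem:valid} in \eqref{eq:master} and optimize over $\lambda$. The remainder becomes $2\sqrt2\,D^2\sqrt{\log(2N/\delta)/n}+O(D\eps)$. With the second triple it becomes $1920(\kappa+D^2)\log(2N/\delta)/(\eta n)+O(D\eps)$. Taking $\eps$ small proves both results.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{ssec:lower}

As in the lower bounds for total variation \cite{CDSS14,BKM19,AACS25}, we place independent random perturbations in many cells, so that few samples share a cell. We first describe this construction for a general order $p\ge1$. Fix a type and a factor $C$; we may assume $C\ge1$.

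A \textit{gadget} consists of a finite subset $\cS$ of a Euclidean unit ball, laws $q_1,\dots,q_N\in\cP(\cS)$, and probability measures $\mu_1,\dots,\mu_N$ on $\cP(\cS)$. It has \textit{order} $t$ if $\E_{\alpha\sim\mu_j}\alpha^{\otimes t}$ does not depend on $j$. For a law $q$ on the convex hull of $\cS$, put
\[
g_j(q):=\E_{\alpha\sim\mu_j}\big[W_p^p(\alpha,q)-C\,W_p^p(\alpha,q_j)\big].
\]
For the free type, every list $(\wh q_1,\dots,\wh q_m)$ of such laws is called \textit{admissible}. For the mixture type, a list is admissible if all its entries equal the same mixture of the $q_j$. For the proper type, they must all equal the same $q_j$. The gadget has \textit{margin} $\sigma>0$ if, for every admissible list, at least half of the indices $j$ satisfy $\frac1m\sum_ig_j(\wh q_i)\ge\sigma$.

\begin{lemma}\label{lem:lift}
Fix a gadget of order $t$ and margin $\sigma$. Let $n$ be sufficiently large, let $m\ge n^{1+2/t}$, and let $x_1,\dots,x_m$ be points of a Euclidean space at mutual distances at least $8$. Put $Q_j=\frac1m\sum_i\delta_{x_i}\otimes q_j$. For every learner of the given type, there are a law $P=\frac1m\sum_i\delta_{x_i}\otimes\alpha_i$ with $\alpha_i\in\cP(\cS)$ and an index $j$ such that
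\[
\Pr\big(W_p^p(P,\wh Q)\ge C\,W_p^p(P,Q_j)+\sigma/2\big)\ge0.4 .
\]
\end{lemma}

\begin{proof}
We first associate an admissible list with each output $\wh Q$. Let $(\wh X_1,\wh X_2)\sim\wh Q$. Let $\wh I$ be the index of the point $x_i$ nearest to $\wh X_1$, and let $V$ be the projection of $\wh X_2$ onto the convex hull of $\cS$. Let $\wh q_i$ be the law of $V$ given $\wh I=i$, chosen arbitrarily if this event is null. This list is admissible. We claim that, for every $P$ of the stated form,
\begin{align}\label{eq:local}
W_p^p(P,\wh Q)\ge\frac1m\sum_iW_p^p(\alpha_i,\wh q_i).
\end{align}
Couple $(\wh X_1,\wh X_2)$ with $(x_I,U)\sim P$ in any way. The cost is at least
\begin{align}\label{eq:cost}
\E\big[\|U-V\|^p\,\mathbf 1\{I=\wh I\}\big]+4^p\,\Pr(I\ne\wh I).
\end{align}
Let $a_i=\Pr(I=\wh I=i)$ and $\omega_i=\max\{1/m,\Pr(\wh I=i)\}$. The marginals of the measure $\Pr((U,V)\in\cdot\,,\,I=\wh I=i)/\omega_i$ are at most $\alpha_i$ and $\wh q_i$. Completing this measure to a coupling shows that
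\[
\tfrac1mW_p^p(\alpha_i,\wh q_i)\le\omega_iW_p^p(\alpha_i,\wh q_i)\le\E\big[\|U-V\|^p\,\mathbf 1\{I=\wh I=i\}\big]+2^p(\omega_i-a_i).
\]
We have $\sum_i(\omega_i-a_i)\le2\,\Pr(I\ne\wh I)$ and $2^{p+1}\le4^p$. Summing over $i$ and comparing with \eqref{eq:cost} proves \eqref{eq:local}.

Now draw $J$ uniformly, and draw $\alpha_1,\dots,\alpha_m$ independently from $\mu_J$. The cells of the $n$ samples are uniform and independent of these choices. The probability that some cell receives more than $t$ samples is at most $n^{t+1}/m^t\le1/n$. Otherwise, the likelihood of the sample does not depend on $J$, because the gadget has order $t$. In that case $J$ is uniform given the sample and the learner's randomness. Hence $\frac1m\sum_ig_J(\wh q_i)\ge\sigma$ with probability at least $\frac12-\frac1n$.

By \eqref{eq:local}, and by transporting within cells for the term involving $Q_J$,
\[
W_p^p(P,\wh Q)-C\,W_p^p(P,Q_J)\ge\frac1m\sum_i\big[W_p^p(\alpha_i,\wh q_i)-C\,W_p^p(\alpha_i,q_J)\big].
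\]
Each summand is bounded in absolute value by $b=2^pC$. Given $J$, the sample and the output, the $\alpha_i$ in the empty cells are still independent with law $\mu_J$. So the right side differs from $\frac1m\sum_ig_J(\wh q_i)$ by a term of size at most $2bn/m$, plus a centered variable of variance at most $b^2/m$. For large $n$, it is thus at least $\sigma/2$ with probability at least $0.4$. By averaging, some fixed $(J,\alpha_1,\dots,\alpha_m)$ has the same property.
\end{proof}

\begin{lemma}\label{lem:gadget}
Let $p=2$ and $C<C_\star$. There is $N_0$, equal to $2$ for the free and proper types, such that for every $t$ there is a gadget of order $t$ and positive margin with $N=N_0$ and $\cS\subset\Reals^{N_0}$.
\end{lemma}

\begin{proof}
Let $\cS=\{0,u_1,\dots,u_N\}$, where the $u_j$ are distinct unit vectors. For $\theta\in(0,1)$ and $0<\tau\le1/N$, put
\[
q_j=\frac{1-\theta\tau}N\sum_i\delta_{u_i}+\theta\tau\,\delta_{u_j}.
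\]
Under $\mu_j$, let $\alpha=q_j$ with probability $1-\theta$, and let $\alpha=q_j+\tau(\delta_0-\delta_{u_j})$ with probability $\theta$. The mean $\bar\alpha=\frac{1-\theta\tau}N\sum_i\delta_{u_i}+\theta\tau\delta_0$ does not depend on $j$, so the gadget has order $1$. Also, $\E_{\mu_j}W_2^2(\alpha,q_j)\le\theta\tau$. Whenever $\alpha\ne q_j$, its squared distance to any mixture of the $q_i$ is at least $\tau$, since its mass at the origin must move.

\textit{Proper type.} Take $N=2$, $u_1=1$ and $u_2=-1$. Then $W_2^2(q_1,q_2)=4\theta\tau$. For $i\ne j$,
\[
\E_{\mu_j}W_2^2(\alpha,q_i)\ge4(1-\theta)\theta\tau+\theta\tau\ge5(1-\theta)\,\theta\tau .
\]

\textit{Mixture type.} Take the $u_j$ orthonormal. For $q=\sum_iw_iq_i$ we have $W_2^2(q_j,q)=2\,\TV(q_j,q)=2(1-w_j)\theta\tau$. At least half of the indices have $w_j\le2/N$, and for these
\[
\E_{\mu_j}W_2^2(\alpha,q)\ge3(1-\theta)(1-2/N)\,\theta\tau .
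\]

\textit{Free type.} Again take $N=2$, $u_1=1$ and $u_2=-1$. On the line, $W_2$ is the $L^2(0,1)$ distance between quantile functions. Let $\alpha\sim\frac12(\mu_1+\mu_2)$. On the interval of length $\theta\tau$ centered at $\frac12$, the quantile function of $\alpha$ takes each of the values $\pm1$ with probability $(1-\theta)/2$. On each of the two adjacent intervals of length $(1-\theta)\tau$, it is $0$ with probability $\theta/2$, and otherwise takes a fixed value of modulus $1$. Bounding mean squared errors from below by variances, we get, for every $q$,
\[
\E\,W_2^2(\alpha,q)\ge(1-\theta)\theta\tau+2(1-\theta)\tau\cdot\frac\theta2\Big(1-\frac\theta2\Big)\ge2(1-\theta)^2\,\theta\tau .
\]
This bounds $\frac12(g_1+g_2)$ from below, so for every list at least one index has a large average.

In each case we can therefore fix $\theta$ and $N=N_0$ so that the gadget has margin $c\tau$ for all $\tau\le1/N$, with $c>0$ independent of $\tau$.

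It remains to raise the order, by matching moments in the spirit of \cite{LNS99}. Write $\mathsf m(\mu)=\E_\mu\alpha^{\otimes t}$. Let $\cM$ be the finite-dimensional convex set of all $\mathsf m(\mu)$, as $\mu$ ranges over the probability measures on $\cP(\cS)$. It does not depend on $\tau$. Relative to its affine hull, it contains a ball with some center $\mathsf m_0$ and radius $\rho>0$.

Under $\mu_j$, the difference $\alpha-\bar\alpha$ is centered and has $\ell_1$ norm at most $2\tau$. Expanding the tensor power gives $\|\mathsf m(\mu_j)-\bar\alpha^{\otimes t}\|\le K\tau^2$, with $K$ independent of $\tau$. Put $s=K\tau^2/\rho$, which is less than $1$ for small $\tau$. The point
\[
\mathsf m_0+\frac{1-s}s\big(\bar\alpha^{\otimes t}-\mathsf m(\mu_j)\big)
\]
lies in the ball above, so it equals $\mathsf m(\nu_j)$ for some $\nu_j$. Replace $\mu_j$ by $(1-s)\mu_j+s\nu_j$. Its moment tensor is $(1-s)\bar\alpha^{\otimes t}+s\,\mathsf m_0$ for every $j$, so the new gadget has order $t$. Each $g_j$ changes uniformly by $O(s)=O(\tau^2)$. For small $\tau$, the margin remains positive.
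\end{proof}

To prove the theorem, apply the two lemmas with $t=1$, and let the $x_i$ be $8$ times the standard basis vectors of $\Reals^m$. Dividing all coordinates by $9$ places every law in the unit ball and gives $c=\sigma/162$. Small $n$ is covered as well, since a learner may ignore additional samples.\qed

\subsection{Proof of Proposition~\ref{prop:explicit}}

Fix $f,g\in\cF$. For a coupling $(H,H')$ of $\pi$ with itself, put $S=f(H)-g(H')$ and $\bar s(h')=\E[S|H'=h']$. Choose a coupling that minimizes
\[
\E\|S\|^2+\tfrac12\,\E\|\bar s(H')\|^2 .
\]
This convex quadratic program is a weak transport problem in the sense of \cite{GRST17}. By first-order optimality, the minimizer is also optimal for the ordinary transport cost $\|s\|^2+\langle\bar s(h'),s\rangle$, where $s=f(h)-g(h')$ and $\bar s$ is now held fixed. Linear programming duality gives functions $a=a_{f,g}$ and $b$ with
\[
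b(h')-2a(h)\le\|s\|^2+\langle\bar s(h'),s\rangle,\qquad\E_\pi a=0,\qquad\E_\pi b=\E\|S\|^2+\E\|\bar s(H')\|^2 .
\]
Let $\phi_{fg}(z)=2\min_h\{\|z-f(h)\|^2+a(h)\}$. Integrating against an optimal coupling gives
\begin{align}\label{eq:ex1}
\E_P\phi_{fg}\le2W_2^2(P,f_\sharp\pi).
\end{align}
For any $z$ and $h'$, with $u=z-g(h')$ and $\bar s=\bar s(h')$, we have
\[
\phi_{fg}(z)\ge b(h')+\min_{s\in\Reals^d}\big\{2\|u-s\|^2-\|s\|^2-\langle\bar s,s\rangle\big\}=b(h')-2\|u\|^2-2\langle u,\bar s\rangle-\tfrac14\|\bar s\|^2 .
\]
Couple $Z\sim P$ with $H'$ so that $U=Z-g(H')$ has $\E\|U\|^2=W_2^2(P,g_\sharp\pi)$, and let $Z$ and $H$ be independent given $H'$. Then
\[
W_2^2(P,f_\sharp\pi)\le\E\|U-S\|^2=\E\|U\|^2-2\,\E\langle U,\bar s(H')\rangle+\E\|S\|^2 .
\]
The last two displays and the value of $\E_\pi b$ give
\begin{align}\label{eq:ex2}
\E_P\phi_{fg}\ge W_2^2(P,f_\sharp\pi)-3W_2^2(P,g_\sharp\pi).
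\end{align}
The oscillation of $\phi_{fg}$ on $\cZ$ is at most $2D^2$. By \eqref{eq:ex1}, \eqref{eq:ex2} and Hoeffding's inequality, \eqref{eq:scores} holds with probability at least $1-\delta$, with $\eta=\xi'=0$ and $\tau=D^2\sqrt{2\log(2N/\delta)/n}$. As before, the selected model has error at most $5\,\opt+2\tau$.\qed

\subsection{Proof of Theorem~\ref{thm:phase}}

\paragraph{Lower bound for $C<C_\star$}
Fix $t$, and take a gadget of order $t$ and margin $\sigma$ from Lemma~\ref{lem:gadget}. By repeating models we may assume $N=N_0$, and we regard $\cS$ as a subset of $\Reals^{d-k}$. Let $K=\lceil n^{(1+2/t)/k}\rceil$. Apply Lemma~\ref{lem:lift} to the $m=K^k$ points of $8\{0,\dots,K-1\}^k$.

We now approximate the resulting models $Q_j$ by Lipschitz generators. Choose a step function $s_j:[0,1)^k\to\cS$ that maps the uniform law to $q_j$. Let $\varphi_j$ be the $\mathbb Z^k$-periodic function equal to $(-8y,s_j(y))$ for $y\in[0,1)^k$. Then
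\[
h\mapsto(8Kh,0)+\varphi_j(Kh)
\]
maps $\pi$ to $Q_j$. Replace $\varphi_j$ by a smooth periodic function within $\eps$ of it in $L^2([0,1]^k)$, and call the resulting generator $f_j$. We have $W_2((f_j)_\sharp\pi,Q_j)\le\eps$. Both the Lipschitz constant and the supremum norm of $f_j$ are at most $LK$, with $L$ independent of $K$. Enlarging $L$, we may assume that the laws $P$ of Lemma~\ref{lem:lift} also live in the ball of radius $LK$.

A learner for the models $(f_j)_\sharp\pi$ defines a learner of the same type for the $Q_j$, and the two outputs are within $\eps$ in $W_2$. Hence there are $P$ and $j$ such that, with $r=W_2(P,Q_j)\le2$ and with probability at least $0.4$,
\[
W_2(P,\wh Q)\ge\sqrt{Cr^2+\sigma/2}-\eps,\qquad\opt\le(r+\eps)^2 .
\]
If $\eps$ is small in terms of $C$ and $\sigma$, these inequalities imply $W_2^2(P,\wh Q)\ge C\,\opt+\sigma/4$. Dividing all coordinates by $LK$ gives, for large $n$,
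\[
\rem_n(C)\ge\frac{\sigma}{4L^2K^2}\ge c\,n^{-2(1+2/t)/k},
\]
with $c>0$ independent of $n$. Since $t$ is arbitrary, the lower bound follows.

\paragraph{Upper bound for $C>1$}
Fix $j$ and let $r_j=W_2(P,Q_j)$. Extend the sample to independent pairs $(Z_t,Y_t)$ drawn from an optimal coupling of $P$ and $Q_j$. Let $Q_{j,n}$ be the empirical law of the $Y_t$. The support of an optimal coupling is cyclically monotone, so almost surely
\[
W_2^2(P_n,Q_{j,n})=S:=\frac1n\sum_t\|Z_t-Y_t\|^2 .
\]
If $r_j>0$, then $\E(\sqrt S-r_j)^2\le\mathrm{Var}(S)/r_j^2\le D^2/n$. If $r_j=0$, then $S=0$.

For $k\ge5$, the empirical measure $\pi_n$ of $\pi$ satisfies $\E W_2^2(\pi_n,\pi)=O(n^{-2/k})$ \cite[Theorem 1]{FG15}. The generator is $1$-Lipschitz, so the same bound holds for $\E W_2^2(Q_{j,n},Q_j)$. By the triangle inequality, $\E|W_2(P_n,Q_j)-r_j|\le c_kn^{-1/k}$.

By Markov's inequality, with probability at least $2/3$ all $N$ of these errors are at most $3Nc_kn^{-1/k}$. The empirical minimizer then satisfies $W_2(P,\wh Q)\le\sqrt\opt+6Nc_kn^{-1/k}$. Since $(a+b)^2\le Ca^2+\frac C{C-1}b^2$, we get $\rem_n(C)=O(n^{-2/k})$.

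\paragraph{The case $C>C_\star$}
The upper bound is Theorem~\ref{thm:fast} with $\kappa=2$. For the lower bound, let $F_\pm$ be the distribution functions of the densities $1\pm\eps(2x-1)$ on $[0,1]$, where $\eps=c/\sqrt n$ and $c$ is a small absolute constant. The generators $h\mapsto(\frac12F_\pm^{-1}(h_1),0,\dots,0)$ are $1$-Lipschitz. The means of their models $Q_\pm$ differ by $\eps/6$, so $W_2(Q_+,Q_-)\ge\eps/6$.

On the other hand, $\chi^2(Q_+\|Q_-)=O(\eps^2)$, so $\TV(Q_+^{\otimes n},Q_-^{\otimes n})<1/3$ for small $c$. No learner can therefore come within $\eps/13$ of $P$ with probability $2/3$ for both $P=Q_+$ and $P=Q_-$. In both cases $\opt=0$, so $\rem_n(C)\ge c^2/(169n)$.\qed

\subsection{Proof of Theorem~\ref{thm:p}}

Let $C_\star=\max\{2,2^{p-1}\}$. We use the classical inequality
\begin{align}\label{eq:rt}
\E\|U-U'\|^p\le C_\star\,\E\|U\|^p
\end{align}
for independent copies $U,U'$. For scalars, it follows by Riesz--Thorin interpolation, since the map $U\mapsto U-U'$ has norm at most $2$, $\sqrt2$ and $2$ on $L^1$, $L^2$ and $L^\infty$. The Euclidean case follows by averaging over Gaussian projections.

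In Section~\ref{ssec:upper}, replace $r^2(\gamma)$ by $\E_\gamma\|X-Y\|^p$, and define $G(\gamma,\beta)=\E\|X-X'\|^p$. Applying \eqref{eq:rt} conditionally on $Y$ gives $G(\gamma,\gamma)\le C_\star\E_\gamma\|X-Y\|^p$. Obtain $\beta_j$ from $\gamma_j$ by changing its first marginal to $B$, as in the first paragraph of the proof of Lemma~\ref{lem:valid}. Then
\[
G(\gamma_j,\beta_j)\le G(\gamma_j,\gamma_j)+D^p\,\TV(\gamma_j^X,B).
\]
So Lemma~\ref{lem:geometry}(a) holds for the free type, with $\eta=0$ and $\xi=D^{2p}/\lambda$. Step 4 uses only this conclusion, the bilinearity of $G$, the bound $W_p^p(\gamma^X,\beta^X)\le G(\gamma,\beta)$, and convexity. The discretization error again vanishes with $\eps$. This proves part (a).

For part (b), by Lemma~\ref{lem:lift} it suffices to find a gadget with $N=2$, order $1$ and positive margin. On the line, $W_p$ is the $L^p(0,1)$ distance between quantile functions.

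For $p\le2$, use the gadget on $\{-1,0,1\}$ from Lemma~\ref{lem:gadget}, before its order is raised. We have $\E_{\mu_j}W_p^p(\alpha,q_j)\le\theta\tau$. For $\alpha\sim\frac12(\mu_1+\mu_2)$ and any $q$, the central quantile interval contributes at least $(1-\theta)\theta\tau$ to $\E W_p^p(\alpha,q)$. The two adjacent intervals contribute at least
\[
2(1-\theta)\tau\,\min_{x}\big\{(1-\tfrac\theta2)|x|^p+\tfrac\theta2|1-x|^p\big\}=(1-o(1))\,\theta\tau\qquad(\theta\to0),
\]
because the minimizer tends to $0$. This gives a positive margin for every $C<2$.

For $p>2$, consider the points $2,4,\dots,4K$, each with mass $1/(2K)$. Partition them into blocks in two ways:
\[
\{2,4\},\{6,8\},\dots,\{4K-2,4K\}\qquad\text{and}\qquad\{2\},\{4,6\},\dots,\{4K-4,4K-2\},\{4K\}.
\]
For $j=1,2$, let $q_j$ put the mass of each block of the $j$th partition at the midpoint of the block. Under $\mu_j$, let $\alpha$ put that mass at a uniformly chosen point of the block. The two means agree, and $W_p^p(\alpha,q_j)\le1$.

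Let $\alpha\sim\frac12(\mu_1+\mu_2)$ and $1<i<2K$. On the interval $(\frac{i-1}{2K},\frac i{2K})$, the quantile function of $\alpha$ takes the values $2i-2$, $2i$ and $2i+2$ with probabilities $\frac14$, $\frac12$ and $\frac14$. By symmetry and convexity, the best constant approximation is $2i$. Hence $\E W_p^p(\alpha,q)\ge(1-1/K)2^{p-1}$ for every $q$. Taking $K$ large and rescaling into $[-1,1]$ gives a positive margin for every $C<2^{p-1}$.\qed

\subsection{Proof of Theorems~\ref{thm:deep} and \ref{thm:wide}}

Let $f,\tilde f\in\cF_\ell$ have weights $A_j$ and $\tilde A_j$. The input to layer $j$ has norm at most $\|h\|\prod_{i<j}L_iM_i$, and $\Pi_\cZ$ is $1$-Lipschitz. Changing one matrix at a time, as in \cite{LR18}, and coupling the two models through $H$, we get
\begin{align}\label{eq:peel}
W_2(f_\sharp\pi,\tilde f_\sharp\pi)\le\Lambda R\sum_{j=1}^\ell\frac{\|A_j-\tilde A_j\|}{M_j}.
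\end{align}
Every $f\in\cF_\ell$ is $\Lambda$-Lipschitz, so for a standard prior \eqref{eq:transport} holds with $\kappa=2\Lambda^2$.

For Theorem~\ref{thm:deep}, let $\rho=D/(n\ell\Lambda R)$. By a volume comparison, a maximal $\rho M_j$-separated subset of $\cA_j$ has at most $(1+2/\rho)^{s_j}$ elements. By \eqref{eq:peel}, these subsets give $N$ models from the class that form a $D/n$-net in $W_2$, with $\log(2N/\delta)\le V$. The best of them has squared error at most $\opt+2D^2/n$. Now apply Theorem~\ref{thm:main}(a) or Theorem~\ref{thm:fast}.

For Theorem~\ref{thm:wide}, we use Maurey's lemma (see the appendix of \cite{LR18}). It states that, for every integer $q\ge1$, the unit $\ell_1$ ball in dimension at most $w^2$ is covered by $(2w^2+1)^q$ Euclidean balls of radius $q^{-1/2}$. Pick one element of $\cA_j/M_j$ from each ball that meets this set. By \eqref{eq:peel}, we obtain an $\eps$-net of $N$ models from the class, with $\eps=2\ell\Lambda R/\sqrt q$ and $\log N\le\ell q\log(2w^2+1)$.

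Apply Theorem~\ref{thm:fast} with $\eta/2$ in place of $\eta$, and use $(C_\star+\eta/2)(\sqrt\opt+\eps)^2\le(C_\star+\eta)\,\opt+c\,\eps^2/\eta$. The remainder is at most
\[
\frac c\eta\left(\frac{\ell^2\Lambda^2R^2}q+(D+\Lambda)^2\,\frac{\ell q\log(2w)+\log(2/\delta)}n\right).
\]
The choice $q=\big\lceil\frac{\Lambda R}{D+\Lambda}\sqrt{\ell n/\log(2w)}\,\big\rceil$ gives the stated bound.\qed

\end{document}
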